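# The Maximal Uniform Depth Criteria for Confluence of Terminating Conditional Term Rewriting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joinability of critical peaks does not imply confluence of a terminating conditional term rewriting system. Two classical remedies are to forbid non-overlays and to bound the depth of the joining steps. We classify the remedies of this kind for systems with positive join conditions. A *depth criterion* says which depths the joining steps may have, given the depths of the two diverging steps and whether they form an overlay. Joining steps may always be omitted. A criterion is *uniform* if it is closed under adding a constant to all depths.

We prove that a uniform depth criterion implies confluence of terminating, left-linear, normal systems if and only if it is contained in *one-sided joinability* or in *gap-g joinability* for some g ∈ {0, 1, …, ∞}. These criteria are pairwise incomparable. Gap ∞ is shallow joinability. Each finite gap gives a new criterion for level confluence that does not imply shallow confluence. If left-linearity or normality is dropped, only one-sided joinability remains.

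We also give a terminating, linear, normal system that is level anti-closed but not confluent, which answers a question left open by Wirth. Finally, we show that a bound weaker than the shallow one suffices without termination for left-linear normal overlay systems whose peaks close by one parallel step on each side.

## 1 Introduction and Overview

Dershowitz &al. (1988) showed that the test of Knuth and Bendix fails for terminating conditional systems. For systems that are not decreasing they proved two sufficient conditions:

1. All critical peaks are joinable overlays.
2. The system is left-linear and normal, and all critical peaks are *shallow* joinable. This means that each side of the join is no deeper than the step opposite to it.

Wirth (1995) studied which joinability structures of critical peaks imply confluence. His work leaves three questions.

1. Is shallow joinability needed? He obtains criteria for level confluence that are not criteria for shallow confluence, but only when all variables in conditions range over constructor terms. In the standard framework this leaves only ground conditions.
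2. Can a normal system be level anti-closed without being confluent? He reports an unsuccessful search for one in his Example 12.1.
3. Where does the method end? His counterexamples exclude individual structures, without determining the valid ones.

We answer the first two questions. We answer the third for terminating systems and uniform depth criteria. Shallow joinability turns out to be one end of an infinite family of maximal criteria. At the other end, both sides of the join of a non-overlay may be as deep as the *outer* step.

**Example 1.1** The following system works on integers built from 0, s and p.

- s(p(x)) → x
- p(s(x)) → x
- f(s(x), y) → s(f(x, y)) ⇐ nonpos(y) = true
- f(p(x), y) → p(f(x, y)) ⇐ nonpos(y) = true
- nonpos(0) → true
- nonpos(y) → true ⇐ nonpos(s(y)) = true

It is terminating, left-linear and normal. Its last rule is not decreasing. Up to exchanging s and p, its non-trivial critical peaks are the instances of

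f(x, y) ← f(s(p(x)), y) → s(f(p(x), y)).

They are joined by s(f(p(x), y)) → s(p(f(x, y))) → f(x, y). This uses the condition of the outer rule on the side where shallow joinability allows only depth 1. For x = y = 0 there is no shallow join. Nevertheless, the system is level confluent by Corollary 7.3.

The usual proofs show that a rule instance keeps its depth when its substitution is reduced; cf. Lemma 13.8 of Wirth (1995). Under our new criteria this is false. We show instead that a further reduction of the substitution *restores* the depth (Lemma A.1). Conversely, outside these criteria we make the depth rise by any prescribed amount at an irreducible term, where it cannot be restored (§ 6).

Other work on conditional confluence goes in different directions. Bergstra & Klop (1986), Suzuki &al. (1995), Wirth (2009) and Haga &al. (2023) treat non-terminating systems by commuting the levels with each other. Quasi overlay joinability in Wirth (1995) and the parallel peaks of Gramlich & Wirth (1996) inspect positions and subterms. Lucas (2024) adds conditional pairs for the variable overlaps.

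Our classification does not cover criteria that inspect positions, require several joins at once, or are not uniform. We do not treat negative conditions. Without termination we obtain only the partial results of § 8.

The following list relates our results to known ones.

**Shallow Joinable + Left-Linear + Normal + Terminating:**
Theorem 2 of Dershowitz &al. (1988) is the case g = ∞ of Theorem 7.2. By Theorem 7.4 it is maximal among uniform depth criteria.

**Overlay Joinable + Terminating:**
Their Theorem 4 is generalized by Theorem 7.1. The generalization is the greatest uniform depth criterion that is valid for all terminating systems.

**Level Joinable + Left-Linear + Normal + Terminating:**
Corollary 7.3 is a counterpart of Theorem 14.6 of Wirth (1995). It restricts the depth of inner steps and allows arbitrary variables in conditions.

**Level Anti-Closed + Linear + Normal + Terminating:**
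This does not imply confluence, by Example 5.2.

## 2 Conditional Rule Systems

A *rule* has the form l → r ⇐ u₁ = v₁, …, uₖ = vₖ, where l is not a variable. Variables that do not occur in l are allowed, but none of our counterexamples uses them. An *instance* is a rule together with a substitution σ.

The relation →₀ is empty. An instance has *depth at most n+1* if uⱼσ ↓ₙ vⱼσ for all j, where ↓ₙ is joinability w.r.t. →ₙ. The relation →ₙ₊₁ consists of the steps C[lσ] → C[rσ] given by these instances. An instance is *applicable* if it has such a bound, and its *depth* is the least one. The relations →ₙ increase with n, and → is their union.

Reduction of substitutions is meant pointwise. We write ⇉ₙ for the simultaneous application of zero or more →ₙ-steps at parallel positions.

A system is *normal* if every vⱼ is an irreducible ground term. The condition uⱼσ ↓ₙ vⱼ then means uⱼσ →ₙ* vⱼ. A normal system is *strictly normal* if no left-hand side even matches a subterm of any vⱼ. A system is *linear* if all its left- and right-hand sides are linear.

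The relations →ₙ and →ₘ *commute at u* if u →ₙ* t and u →ₘ* s imply t →ₘ* z and s →ₙ* z for some z. They *commute* if this holds at every u. A system is *level confluent* if every →ₙ is confluent. It is *shallow confluent* if all pairs →ₙ, →ₘ commute.

A system is *terminating* if → is. Then the transitive closure ≻ of the union of → with the proper superterm relation is wellfounded.

Ground rules can be given any prescribed depth. Take new constants with the rules T₁ → ⊤ and T_{d+1} → ⊤ ⇐ T_d = ⊤. A rule with the condition T_d = ⊤ then has depth d+1. Each example needs only finitely many of these rules, and we leave them implicit. The constant ⊤ is never a left-hand side.

## 3 Critical Peaks and Depth Criteria

**Definition 3.1 (Critical Peak)**
Let l₀σ₀ → r₀σ₀ and l₁σ₁ → r₁σ₁ be applicable instances of depths n₀ and n₁. Let π be a non-variable position of l₁ with l₁σ₁/π = l₀σ₀. These data form the *critical peak*

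t₀ = l₁σ₁[π ← r₀σ₀] ← l₁σ₁ → r₁σ₁ = t₁

with *depths* (n₀, n₁). Its *type* is *overlay* if π is the root and *non-overlay* otherwise. In a non-overlay, n₀ is the *inner* and n₁ the *outer* depth. The peak is *trivial* if t₀ = t₁. Exchanging the two instances of an overlay gives its *mirror image*.

Thus our peaks are those instances of the usual conditional critical pairs whose conditions are fulfilled.

**Definition 3.2 (Depth Criterion)**
A *diagram* consists of a type, two positive integers (n₀, n₁), and two finite lists of positive integers. These lists are the *left labels* p₁, …, p_a and the *right labels* q₁, …, q_b.

A peak *fits* the diagram if it has this type and these depths, and there is a term z with

t₀ →⁼_{p₁} ⋯ →⁼_{p_a} z and t₁ →⁼_{q₁} ⋯ →⁼_{q_b} z.

Here →⁼ means at most one step.

A *depth criterion* 𝒟 is a set of diagrams. It *accepts* a peak if the peak is trivial, fits a diagram of 𝒟, or has a mirror image that fits one. It accepts a system if it accepts all its critical peaks.

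The criterion is *sound* for a class of systems if every accepted system in the class is confluent. It is *uniform* if adding 1 to all numbers in a diagram of 𝒟 always gives a diagram of 𝒟.

Joinability, overlay joinability, shallow joinability and level joinability are uniform depth criteria. So are their variants with bounded numbers of steps. A peak is *level joinable* if t₀ and t₁ are joinable at depth max{n₀, n₁}.

Our counterexamples need only one label of a diagram. We say that 𝒟 *admits* ⟨n₀, n₁, λ⟩, as an overlay or as a non-overlay, if it has a diagram of that type with depths (n₀, n₁) and with λ among its right labels. For overlays, a diagram with depths (n₁, n₀) and with λ among its left labels also counts.

If a uniform 𝒟 admits ⟨n₀, n₁, λ⟩, then for every s ≥ 0 it accepts all peaks of that type that have depths (n₀+s, n₁+s) and satisfy t₁ →_{λ+s} t₀.

## 4 The Maximal Forms of Joinability

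**Definition 4.1 (One-Sided Joinable, Gap-g Joinable)**
Let g ∈ {0, 1, …, ∞}. The criteria 𝒪 and 𝒢_g consist of all diagrams whose labels respect the following upper bounds.

| Criterion | Type | Left labels | Right labels |
|---|---|---|---|
| 𝒪 | overlay | no bound | no bound |
| 𝒪 | non-overlay | n₁ | none allowed |
| 𝒢_g | overlay | max{n₁, n₀−g} | max{n₀, n₁−g} |
| 𝒢_g | non-overlay | n₁ | min{n₁+g, max{n₀, n₁−g}} |

A peak accepted by 𝒪 is *one-sided joinable*. A peak accepted by 𝒢_g is *gap-g joinable*.

The last bound in the table is the number closest to n₀ in the interval [n₁−g, n₁+g]. Hence 𝒢_∞ is shallow joinability. The criterion 𝒢₀ requires level joinability of overlays, and joinability of non-overlays at the outer depth.

**Lemma 4.2** *The criteria 𝒪, 𝒢₀, 𝒢₁, …, 𝒢_∞ are uniform and pairwise incomparable.*

**Proof of Lemma 4.2** Uniformity is clear from the table. Only 𝒪 admits the overlay ⟨1, 1, 2⟩, and only 𝒪 fails to admit the non-overlay ⟨1, 1, 1⟩. Let g < h. The non-overlay ⟨1, g+2, 2⟩ is admitted by 𝒢_g but not by 𝒢_h. The non-overlay ⟨g+2, 1, g+2⟩ is admitted by 𝒢_h but not by 𝒢_g. **Q.e.d. (Lemma 4.2)**

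## 5 Counterexamples with One Closing Step

The first lemma is Example 12.2 of Wirth (1995), with adjusted depths.

**Lemma 5.1** *Suppose that 𝒟 has a non-overlay diagram with depths (n₀, n₁) and a left label greater than n₁. Then 𝒟 accepts a finite, terminating, linear, strictly normal system that is not confluent.*

**Proof of Lemma 5.1** Take a → b with depth n₀ and f(a, a) → c with depth n₁. Add

f(b, x) → c ⇐ f(x, x) = c and f(x, b) → c ⇐ f(x, x) = c.

The term f(b, b) is irreducible, because a step from it would require a step of smaller depth from it. Hence the only non-trivial peaks are the two at f(a, a). Both satisfy t₀ →_{n₁+1} t₁. But f(a, a) has the two normal forms c and f(b, b). **Q.e.d. (Lemma 5.1)**

Call a peak *level anti-closed* if it is trivial or t₁ rewrites to t₀ by one step of depth at most max{n₀, n₁}. This is anti-closedness in the strict sense of § 12 of Wirth (1995), with the level bound. It also implies the more liberal notion of his § 8.

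**Example 5.2**

| Rule | | Depth |
|---|---|---|
| (1) | e → e′ | 1 |
| (2) | a → b ⇐ e = e′ | 2 |
| (3) | P(a) → Q(e) | 1 |
| (4) | Q(e) → P(b) ⇐ e = e′ | 2 |
| (5) | P(b) → Q(e′) ⇐ e = e′ | 2 |
| (6) | F(x) → c ⇐ P(x) = Q(e′) | 2 for x = a; 3 for x = b |
| (7) | G(F(b)) → M(F(a)) | 1 |
| (8) | M(x) → G(c) ⇐ L(G(x)) = ⊤ | at most 3 for x = F(a) |
| (9) | L(M(c)) → ⊤ | 1 |

> **Level Anti-Closed. Linear. Strictly Normal. Terminating.** *Not Confluent.*

The entry for (8) follows from

L(G(F(a))) →₂ L(G(F(b))) →₁ L(M(F(a))) →₂ L(M(c)) →₁ ⊤.

The term L(G(c)) is irreducible. Hence M(c) is irreducible, and (8) and (9) form no critical peak. There are exactly three non-trivial peaks.

| Peak term | (n₀, n₁) | Closing step t₁ → t₀ |
|---|---|---|
| P(a) | (2, 1) | Q(e) →₂ P(b) |
| Q(e) | (1, 2) | P(b) →₂ Q(e′) |
| G(F(b)) | (3, 1) | M(F(a)) →₃ G(c) |

All three are level anti-closed. Yet M(F(a)) has the two normal forms M(c) and G(c).

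For termination, define the *score* of a term by counting 2 for each subterm G(t) with t ≠ c and 1 for each occurrence of M. Rules (7) and (8) lower the score, and no rule raises it. The other rules lower the total weight when a, e, b, F weigh 4, 3, 2, 2 and all other symbols weigh 1.

In the framework of Wirth (1995), declare all these symbols to be non-constructors, take general variables, and add one unused constructor constant. Our depth n then becomes his ω+n.

Each peak of this example is acceptable by itself. The first and third are shallow joinable, and the second is gap-0 joinable. It is the mixture that destroys confluence.

## 6 Switches

In Example 5.2, the reduction of a to the irreducible term b raises the depth of rule (6) by one. For an arbitrary criterion we need larger rises. Throughout this section, 𝒟 is a uniform depth criterion.

Call a finite system *simple* if it has the following three properties.

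- No variable occurs in a rule without occurring in its left-hand side. No variable occurs more often on the right than on the left.
- There are positive integer weights for the function symbols, with weight 1 for ⊤, such that each left-hand side is heavier than its right-hand side.
- Every overlap of left-hand sides is a ground term, except for that of a rule with itself at the root.

We extend simple systems only by rules whose left-hand sides have new root symbols. Such an extension changes neither the reductions from terms over the old signature nor their depths. Since the old overlaps are ground, it also leaves the old non-trivial peaks and their joins unchanged.

The *depth* of a ground equation is the depth of a rule that has this equation as its only condition.

**Definition 6.1 (Switch)**
A *switch of rise r* consists of:

- a simple system accepted by 𝒟;
- a ground term α and a constant β such that α →* β and β is not a left-hand side;
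- an equation K(x), with x as its only variable, such that K(β) has a finite depth d₀ and K(α) has depth at most d₀ − r.

The empty system with α = β = ⊤ and the equation x = ⊤ is a switch of rise 0.

A switch can be lifted to greater depths. Add the rule T(x) → ⊤ ⇐ K(x) with a new symbol T. The only step from T(β) has depth d₀. So the equation T(x) = ⊤ has depth exactly d₀+1 at β, and depth at most d₀+1−r at α.

Repeating this gives, for each d ≥ d₀, an equation K_d(x) of depth exactly d at β and at most d−r at α. We write

l —[d]→ t

for the rule l → t with the condition K_d(x) if x occurs in l, and with the condition K_d(β) if l is ground. The finitely many lifting rules that this needs are added tacitly.

The next lemma turns a large rise into non-confluence. Its third rule, whose condition is lost by reduction, follows an example of Middeldorp and Gramlich; cf. Example 12.1 of Wirth (1995).

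**Lemma 6.2** *Let 𝒟 admit the non-overlay ⟨i, o, q⟩. Every switch of rise max{i, o} can be extended to a finite, terminating, non-confluent system accepted by 𝒟. Besides lifting rules, the extension consists of four linear rules whose conditions are strictly normal or of the form K_d.*

**Proof of Lemma 6.2** Choose k ≥ d₀ with α →ₖ* β. With new symbols F, G, M, L, c, add:

- F(β, x) —[k+i]→ c
- G(F(x, β)) —[k+o]→ M(F(α, α))
- M(x) → G(c) ⇐ L(G(x)) = ⊤
- L(M(c)) → ⊤

For x = α, the first two rules have depth at most k. Hence

L(G(F(α, α))) →ₖ* L(G(F(α, β))) →ₖ L(M(F(α, α))) →ₖ* L(M(F(β, α))) →ₖ L(M(c)) →ₖ ⊤.

It follows that M(F(α, α)) →ₖ₊₁ G(c). Also M(F(α, α)) →* M(c).

Both G(c) and L(G(c)) are irreducible, and therefore so is M(c). Thus the system is not confluent, and the last two rules form no peak.

The only new non-trivial peak is the non-overlay at G(F(β, β)). It has depths (k+i, k+o), with t₀ = G(c) and t₁ = M(F(α, α)). It is accepted because k+1 ≤ k+q.

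Termination follows as in Example 5.2. The second and third rules lower the score, and no rule raises it. All other rules lower the weight if the five new symbols weigh 1. **Q.e.d. (Lemma 6.2)**

**Lemma 6.3** *Let 𝒟 admit a non-overlay ⟨i, o, q⟩. Let it also admit ⟨ν, μ, λ⟩, of either type, with λ > ν. Assume one of the following:*

*(I) μ − λ < q − o.*

*(II) ⟨ν, μ, λ⟩ is admitted as an overlay, and λ > μ.*

*Then for every r there is a linear, strictly normal switch of rise r whose equation K is strictly normal too.*

**Proof of Lemma 6.3** We use induction on r, starting with the empty system. Let a switch of rise r be given.

In case (I), put m = 1. In case (II), choose m ≥ 1 with q + (m−1)(λ−ν) ≥ o. For a large number k, put

dⱼ = k + q + (j−1)(λ−ν) for 1 ≤ j ≤ m, and H = dₘ + λ − μ.

Choose k so large that every bracketed number below is at least d₀, and every dⱼ is at least max{ν, μ}.

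Take new unary symbols a, P, Q, e₁, …, eₘ and new constants b, e. Let Q[t] stand for t if ⟨ν, μ, λ⟩ is used as an overlay, and for Q(t) otherwise. Note that m > 1 occurs only for overlays. Add these rules:

| | Rule | Range |
|---|---|---|
| (1) | a(β) —[k+i]→ b | |
| (2) | P(a(x)) —[k+o]→ Q[e₁(x)] | |
| (3ⱼ) | Q[eⱼ(β)] —[dⱼ]→ P(b) | 1 ≤ j ≤ m |
| (4ⱼ) | eⱼ(x) —[dⱼ+μ−ν]→ eⱼ₊₁(x) | 1 ≤ j < m |
| (5) | eₘ(x) —[dₘ+ν−μ]→ e | |
| (6) | P(b) —[H]→ Q[e] | |

They lower the weight if P, Q, e weigh 1, b weighs 2, eⱼ weighs 3+m−j, and a weighs m+3.

*Claim 1: The extended system is simple and accepted by 𝒟.*

Every new overlap of two rules forces x = β. It is therefore ground, and its depths are exactly the bracketed numbers. The following list of these overlaps is complete, up to mirror images.

| Peak term | Rule giving t₀ | Rule giving t₁ | Rule for t₁ → t₀ | Admitted triple | Added constant |
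|---|---|---|---|---|---|
| P(a(β)) | (1) | (2) | (3₁) | ⟨i, o, q⟩ | k |
| eⱼ(β), j < m | (3ⱼ) | (4ⱼ) | (3ⱼ₊₁) | ⟨ν, μ, λ⟩ | dⱼ − ν |
| Q[eₘ(β)] | (5) | (3ₘ) | (6) | ⟨ν, μ, λ⟩ | dₘ − μ |

In each row, the depths of the three rules are the admitted triple plus the added constant. Q.e.d. (Claim 1)

*Claim 2: The bracketed numbers of (2), (4ⱼ) and (5) are smaller than H.*

For (5) this follows from λ > ν. In case (I) we have H = k+q+λ−μ > k+o, and there are no rules (4ⱼ). In case (II) we have H > dₘ ≥ k+o, and dⱼ+μ−ν < dⱼ₊₁ ≤ dₘ for j < m. Q.e.d. (Claim 2)

Put α′ = a(α) and β′ = b. Let K′(x) be the equation P(x) = Q[e]. Then α′ →* a(β) → β′, and no left-hand side matches a subterm of Q[e].

The only step from P(b) is (6), so K′(β′) has depth H+1. The term P(α′) reduces to Q[e] by (2), (4₁), …, (4ₘ₋₁) and (5), all with x = α. By Claim 2, each of these steps has depth at most H−1−r. Thus K′(α′) has depth at most H−r, and the new switch has rise r+1. **Q.e.d. (Lemma 6.3)**

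If normality or left-linearity is dropped, no critical peaks are needed to make the depth rise.

**Lemma 6.4** *For every r there is a linear switch of rise r. There is also a strictly normal switch of rise r with a strictly normal equation K.*

**Proof of Lemma 6.4** Take a rule a → b of depth r+1, and put α = a and β = b.

For the first switch, let K(x) be x = a. It has depth 1 at a and depth r+2 at b.

For the second, add E(x, x) → ⊤ and let K(x) be E(x, a) = ⊤. It has depth 2 at a and depth r+2 at b.

Neither system has a non-trivial peak. **Q.e.d. (Lemma 6.4)**

## 7 Criteria for Terminating Systems

The proofs of the next two theorems are in § B. The first extends the induction used for Theorem 4 of Dershowitz &al. (1988) and for Theorem 14.7 of Wirth (1995).

**Theorem 7.1 (One-Sided Criterion)**
*A terminating system whose critical peaks are all one-sided joinable is confluent.*

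**Theorem 7.2 (Gap Criterion)**
*Let g ∈ {0, 1, …, ∞}. Let R be terminating, left-linear and normal, and let all its critical peaks be gap-g joinable. Then →ₙ and →ₘ commute whenever |n−m| ≤ g. In particular, R is level confluent.*

For finite g, the conclusion cannot be extended to the distance g+1. Take e → e′ of depth 1, h(e) → b of depth g+2, and b → h(e′) of depth 2. The one non-trivial peak is gap-g joinable, but →₁ and →_{g+2} do not commute at h(e). So no finite gap is a criterion for shallow confluence.

**Corollary 7.3 (Test for Level Confluence)**
*Let R be terminating, left-linear and normal. Assume that n₀ ≤ n₁ in each non-overlay, which holds whenever its inner rule is unconditional. Then R is level confluent if and only if all its critical peaks are level joinable.*

Indeed, level joinability is clearly necessary. Under the assumption it coincides with gap-0 joinability.

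We can now state the main result.

**Theorem 7.4 (Classification of Uniform Depth Criteria)**
*Let 𝒟 be a uniform depth criterion.*

**(I)** *The following are equivalent:*

1. *𝒟 is sound for terminating, left-linear, normal systems.*
2. *𝒟 is sound for finite, terminating, linear, strictly normal systems.*
3. *𝒟 ⊆ 𝒪, or 𝒟 ⊆ 𝒢_g for some g ∈ {0, 1, …, ∞}.*

**(II)** *The following are equivalent:*

1. *𝒟 is sound for all terminating systems.*
2. *𝒟 is sound for finite, terminating, linear systems.*
3. *𝒟 is sound for finite, terminating, strictly normal systems.*
4. *𝒟 ⊆ 𝒪.*

**Proof of Theorem 7.4** The inclusions imply soundness by Theorems 7.1 and 7.2. Soundness for a class implies soundness for its subclasses. It remains to construct the counterexamples.

Assume 𝒟 ⊄ 𝒪. If some non-overlay diagram has a left label greater than n₁, Lemma 5.1 gives a counterexample in all the classes mentioned. So assume there is no such diagram. Then some non-overlay diagram has a right label, and 𝒟 admits a non-overlay ⟨i, o, q⟩.

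Lemmas 6.4 and 6.2 now give the two counterexamples required for (II).

For (I), assume in addition that 𝒟 lies in no 𝒢_g. Define

A = sup { q − o : 𝒟 admits the non-overlay ⟨i, o, q⟩ },

B = inf { μ − λ : 𝒟 admits ⟨ν, μ, λ⟩, of either type, with λ > ν }.

The infimum of the empty set is ∞.

Suppose B ≥ 0 and B ≥ A. Then every admitted ⟨ν, μ, λ⟩ satisfies λ ≤ max{ν, μ−B}, and every admitted non-overlay ⟨i, o, q⟩ satisfies q ≤ o+B. Together with our assumption on left labels, this says 𝒟 ⊆ 𝒢_B, which is excluded.

Hence B < A or B < 0.

- If B < A, case (I) of Lemma 6.3 applies.
- If B < 0, then 𝒟 admits some ⟨ν, μ, λ⟩ with λ > max{ν, μ}. If it is an overlay, case (II) of Lemma 6.3 applies. If it is a non-overlay, case (I) applies with ⟨i, o, q⟩ = ⟨ν, μ, λ⟩.

So there are linear, strictly normal switches of every rise. Lemma 6.2 extends one of them to the required counterexample. **Q.e.d. (Theorem 7.4)**

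By Lemma 4.2, the maximal sound uniform criteria in part (I) are exactly 𝒪, 𝒢₀, 𝒢₁, …, 𝒢_∞. The union of any two of them is unsound. A confluence test may choose among them for each system, but it may not choose separately for each peak.

The theorem also shows that the lengths of the joins play no role here. Every unsound uniform criterion has a counterexample in which each non-trivial peak closes by a single step.

## 8 Criteria without Termination

Without termination, only the gap criteria can contain sound uniform criteria.

**Corollary 8.1** *A uniform depth criterion that is sound for all finite, linear, strictly normal systems is contained in some 𝒢_g.*

**Proof of Corollary 8.1** Otherwise, by Theorem 7.4, it is contained in 𝒪 but not in 𝒢₀. So it admits an overlay ⟨n₀, n₁, λ⟩ with λ > max{n₀, n₁}.

Take a → b of depth n₀ and a → M(a) of depth n₁. Add M(x) → b ⇐ L(x) = ⊤ and L(M(b)) → ⊤. The reduction L(a) → L(M(a)) → L(M(b)) → ⊤ gives M(a) →_λ b.

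Since L(b) is irreducible, so is M(b). Hence the accepted overlay at a and its mirror image are the only non-trivial peaks. But a has the two normal forms b and M(b). **Q.e.d. (Corollary 8.1)**

Lengths do matter now. A full classification for left-linear systems would have to decide the anti-closed case of Problem 13 of Dershowitz &al. (1991), which we do not do. Still, the shallow bound can be exceeded without termination too.

**Theorem 8.2 (Criterion for Level Confluence of Overlay Systems)**
*Let R be left-linear and normal. Assume that every critical peak is an overlay and has a term z with*

t₀ ⇉_{max{n₁, n₀−1}} z and t₁ ⇉_{max{n₀, n₁−1}} z.

*Then R is level confluent.*

These are the overlay bounds of 𝒢₁. They cannot be replaced with those of 𝒢₀.

**Example 8.3**

| Rule | Depth |
|---|---|
| a → f(a) ⇐ f(c) = d | 2 |
| a → b | 1 |
| b → f(f(a)) ⇐ f(c) = d | 2 |
| b → c | 1 |
| f(c) → d | 1 |
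| f(x) → c ⇐ x = d | 2 for x = f(a) |

> **Only Overlays. Level Joinable in at Most One Step per Side. Linear. Strictly Normal.** *Not Terminating. Not Confluent.*

We have f(a) →₁ f(b) →₁ f(c) →₁ d, and hence f(f(a)) →₂ c. This closes the overlay at b. The overlay at a closes by f(a) →₂ f(f(a)) and b →₂ f(f(a)). The last rule is not applicable for x = c. Yet f(a) has the two normal forms d and c.

## A A Further Lemma for Section 7

**Lemma A.1 (Restoration of Depth)**
*Let R satisfy the assumptions of Theorem 7.2 with finite g. Let n ≥ 1 and m = n+g. Assume that →ₖ and →_{k+g} commute for every k < n. Let W be a set of terms, closed under reduction and subterms, such that →ₙ and →ₘ commute at every member of W.*

*Write w ⇒ w′ if w ∈ W, w →ₘ\* w′, and w′ is irreducible w.r.t. →ₙ. Write u ⇛ u′ if u′ results from u by replacements w ⇒ w′ at zero or more parallel positions.*

*If k < n, the term N is irreducible, u →ₖ\* N and u ⇛ u′, then u′ →ₖ\* N.*

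## B The Proofs

**Proof of Lemma A.1**

*Claim 1: If w ⇒ w′ and w →ₙ\* w₁, then w₁ ⇒ w′.*

Commutation at w gives a term z with w₁ →ₘ* z and w′ →ₙ* z. Since w′ is irreducible w.r.t. →ₙ, we have z = w′. Moreover w₁ ∈ W. Q.e.d. (Claim 1)

We prove the lemma by induction on k. For fixed k we use a second induction on u along →, for all u′ simultaneously.

Let Π be the set of positions replaced in u ⇛ u′. We may assume that each replacement changes its subterm. If Π is empty, there is nothing to show. Otherwise u is reducible and so differs from N. Thus u →ₖ v →ₖ* N, where the first step applies an instance lτ → rτ at a position ρ.

*The inner case: ρ is at or below a position of Π.*

By Claim 1 and k ≤ n, we have v ⇛ u′. Apply the second induction hypothesis to v.

In the remaining cases, each position of Π is parallel to ρ or strictly below it.

*The variable case: no position of Π has the form ρρ′ with ρ′ a non-variable position of l.*

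By left-linearity, u′/ρ = lτ′ for some τ′ with xτ ⇛ xτ′ for all x. Here τ′ agrees with τ on the variables not in l.

For each condition s = N′ of the rule, we have sτ →*ₖ₋₁ N′ and sτ ⇛ sτ′. The first induction hypothesis gives sτ′ →*ₖ₋₁ N′. Hence u′ →ₖ v′, where v′ = u′[ρ ← rτ′].

Since v ⇛ v′, the second induction hypothesis gives v′ →ₖ* N.

*The pattern case: some π ∈ Π has the form ρρ′, with ρ′ a non-root, non-variable position of l.*

Let w = u/π and w′ = u′/π, and write w →ₘ w₁ →ₘ* w′. Then w₁ ⇒ w′. By the second induction hypothesis, it suffices to find u₁ with

u →⁺ u₁, u₁ →ₖ* N, and u₁ ⇛ u′.

Suppose first that the step w →ₘ w₁ takes place at a non-variable position of l. Put u₁ = u[π ← w₁], so that u → u₁ and u₁ ⇛ u′. The two steps from u come from a non-overlay of outer depth at most k. Gap-g joinability gives a term z with

u₁ →ₖ* z and v →*_{k+g} z.

We also have v →ₖ* N. Since →ₖ and →_{k+g} commute and N is irreducible, z →ₖ* N. Thus u₁ →ₖ* N.

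Suppose instead that the step takes place inside xτ for a variable x of l. The position of x lies below ρ′, so xτ is a subterm of w and belongs to W. Let y be the result of the step on xτ, and let y′ be a normal form of y w.r.t. →ₙ. As n ≤ m, we have xτ ⇒ y′.

Let u₁ result from u by this one replacement. Then u →⁺ u₁. The replacement u ⇛ u₁ falls under the variable case, which has already been proved for this u and k. So u₁ →ₖ* N. Finally, w₁ →ₙ* u₁/π, and Claim 1 gives u₁/π ⇒ w′. Hence u₁ ⇛ u′. **Q.e.d. (Lemma A.1)**

**Proof of Theorem 7.2**

For |n−m| ≤ g we show that →ₙ and →ₘ commute at u. We use induction on n+m and a second induction on u along ≻. The statement is symmetric in n and m, and it is trivial if either is 0.

The two relations commute at all proper reducts of u. By the argument of Newman's Lemma, it therefore suffices to treat single steps u →ₙ t and u →ₘ s. We need a term z with t →ₘ* z and s →ₙ* z.

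This is clear for steps at parallel positions. Otherwise we may assume by symmetry that the step to t is at or above the other. Write u = C[lσ] and t = C[rσ].

*The critical peak case.*

The steps come from a peak with n₁ ≤ n and n₀ ≤ m, where s = C[t₀] and t = C[t₁]. For either type, the left labels are at most max{n₁, n₀−g} ≤ n. The right labels are at most max{n₀, n₁−g} ≤ m. So the given join has the required form.

*The variable overlap case.*

By left-linearity, s = C[lσ′], where xσ →ₘ xσ′ for one variable x of l, and σ′ agrees with σ elsewhere. It suffices to find σ″ such that σ′ →ₙ* σ″, σ →ₘ* σ″, and the instance with σ″ has depth at most n. Then z = C[rσ″] is as required.

Suppose |(n−1)−m| ≤ g. Take σ″ = σ′. For each condition v = N of the rule, we have vσ →*ₙ₋₁ N and vσ →ₘ* vσ′. These two relations commute by the first induction hypothesis. Hence vσ′ →*ₙ₋₁ N.

Otherwise g is finite and m = n+g. Let xσ″ be a normal form of xσ′ w.r.t. →ₙ, and let σ″ agree with σ elsewhere. Then σ →ₘ* σ″, because n ≤ m.

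We apply Lemma A.1 with W = { w : u ≻ w }. Its commutation assumption for k < n holds by the first induction hypothesis, since k+(k+g) < n+m. Its assumption on W holds by the second induction hypothesis.

As xσ is a proper subterm of u, we have xσ ⇒ xσ″. So vσ ⇛ vσ″ for each condition v = N. The lemma with k = n−1 gives vσ″ →*ₙ₋₁ N. **Q.e.d. (Theorem 7.2)**

**Proof of Theorem 7.1**

Call a term w *safe* if C[w] ↓ v implies C[w′] ↓ v, for all steps w → w′, contexts C and terms v. If all terms are safe, then → is confluent. Indeed, u →* v gives u ↓ v, and this is preserved along every reduction from u.

We prove that w is safe by induction along ≻.

*Claim 1: If w → w₁, w₁ ↓ w′ and C[w₁] ↓ v, then C[w′] ↓ v.*

Let z be a common reduct of w₁ and w′. Since w₁ and its reducts are safe, C[z] ↓ v. And C[w′] →* C[z]. Q.e.d. (Claim 1)

Steps below the root of w are covered by the safety of its proper subterms. So let w → w′ be a root step, and let C[w] ↓ v.

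Suppose that there is also a step w → w₁ below the root. Safety of the subterm concerned turns C[w] ↓ v into C[w₁] ↓ v, and w ↓ w′ into w₁ ↓ w′. Then Claim 1 applies.

We may thus assume that all proper subterms of w are irreducible. In this proof, write u ⇛ u′ if u′ results from u by replacing some occurrences of w with w′. Let u° result from replacing all of them. Distinct occurrences of w are parallel, so u ⇛ u′ implies u′ →* u°.

*Claim 2: If u ↓ₙ v, u ⇛ u′ and v ⇛ v′, then u′ ↓ v′.*

We use induction on n, and a second induction on (u, v) along → in either component. If u = v, both u′ and v′ reduce to u°. Otherwise we may assume by symmetry that u →ₙ u₁ and u₁ ↓ₙ v, where the step applies lσ → rσ at a position ρ.

Let Π be the set of positions replaced in u ⇛ u′. No position of Π is strictly above ρ, since the proper subterms of w are irreducible.

- *The overlay case: ρ ∈ Π.* Then w → rσ and rσ ↓ w′. We have u₁ ⇛ u′[ρ ← rσ], so the second induction hypothesis gives u′[ρ ← rσ] ↓ v′. Claim 1 gives u′ ↓ v′.

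- *The non-overlay case: some π ∈ Π is strictly below ρ at a non-variable position of l.* Put u₀ = u[π ← w′]. One-sided joinability gives u₀ →ₙ* u₁, and hence u₀ ↓ₙ v. Since u → u₀ and u₀ ⇛ u′, the second induction hypothesis applies.

- *The variable case: every position of Π is parallel to ρ or lies in the substitution part of lσ.* Define σ° by xσ° = (xσ)°. For each condition s = s′ of the rule, we have sσ ↓ₙ₋₁ s′σ. The first induction hypothesis gives sσ° ↓ s′σ°. Therefore u′/ρ →* lσ° → rσ°. Since u₁ ⇛ u′[ρ ← rσ°], the second induction hypothesis gives u′[ρ ← rσ°] ↓ v′. Hence u′ ↓ v′.

Q.e.d. (Claim 2)

Claim 2 with u = C[w], u′ = C[w′] and v′ = v completes the induction. **Q.e.d. (Theorem 7.1)**

**Proof of Theorem 8.2**

We show by induction on m that ⇉ₘ has the diamond property. This is trivial for m = 0. Let m ≥ 1. By the induction hypothesis, →ₖ is confluent for every k < m.

By normality and confluence of →ₘ₋₁, we have:

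(∗) An instance of depth at most m keeps this bound when its substitution is reduced by →ₘ₋₁.

*Claim 1: Let j < m and vσ →ⱼ\* N with N irreducible. Then there is σ₁ with σ →ⱼ\* σ₁ such that vσ′ →ⱼ\* N whenever σ₁ →\* σ′.*

Every →ⱼ-reduct of a suitable σ₁ is suitable too. By confluence of →ⱼ, finitely many requirements of this form can therefore be met simultaneously. For the same reason we may assume that v is linear.

We use induction on j and a second induction on the length of the reduction. For length 0, the substitution is irreducible on the variables of v, and we take σ₁ = σ. If the first step lies inside σ, we apply the second induction hypothesis.

Otherwise the first step applies a rule with sides l and r at a non-variable position π of v. Since v and l are linear, we can extend v by exactly those function symbols of l that lie in the substitution part. This gives substitutions θ, η and τ with the following properties:

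- σ = θτ on the variables of v, and the step uses the substitution ητ.
- The term vθ is linear, and vθ/π = lη.
- Each function symbol added by θ is at a non-root, non-variable position of this occurrence of l.

Variables of the rule that do not occur in l are mapped by η to new variables.

Apply the second induction hypothesis to the term vθ[π ← rη] under τ. Apply the first to each term sη under τ, where s = N′ is a condition of the rule. Together they give τ₁ with τ →ⱼ* τ₁ such that every reduct τ′ of τ₁ satisfies

vθτ′ →ⱼ (vθ[π ← rη])τ′ →ⱼ* N.

Here the first step uses the instance with substitution ητ′.

Put σ₁ = θτ₁ on the variables of v. For a reduct τ′ of τ₁, a step at a function symbol added by θ would form a non-overlay with the instance given by ητ′. There are no non-overlays. Since vθ is linear, every reduct of σ₁ therefore has the form θτ′ on the variables of v. Q.e.d. (Claim 1)

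*Claim 2: Let k < m, u →ₖ\* u₁ and u ⇉ₘ v. Then there are u₂ and v₂ with u₁ →ₖ\* u₂ ⇉ₘ v₂ and v →\*ₘ₋₁ v₂.*

We use induction on k. The case k = 0 is trivial.

First consider one parallel step u ⇉ₖ u₁, by induction on the structure of u. If neither parallel step is a root step, pass to the arguments. If both are root steps, the assumed join has depth at most m from u₁ and at most m−1 from v.

If exactly one is a root step, the other takes place in its substitution, because there are no non-overlays. By left-linearity, two cases remain.

- Let u = lσ →ₘ rσ = v, and u₁ = lσ′ with σ ⇉ₖ σ′. By (∗), u₁ →ₘ rσ′. Also v →ₖ* rσ′.

- Let u = lσ →ₖ rσ = u₁, and v = lσ′ with σ ⇉ₘ σ′. Apply Claim 1 to the conditions of the rule. It gives σ →*ₖ₋₁ σ₁ such that every reduct of σ₁ yields an instance of depth at most k. The induction hypothesis for k−1, applied to each variable, gives

  σ₁ →*ₖ₋₁ σ₂ ⇉ₘ σ₂′ and σ′ →*ₘ₋₁ σ₂′.

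  Then u₁ →ₖ* rσ₂ ⇉ₘ rσ₂′ and v →*ₘ₋₁ lσ₂′ →ₖ rσ₂′.

Now suppose that u ⇉ₖ u′ and that u′ reduces to u₁ in ℓ parallel steps. We argue by induction on ℓ. The one-step case gives u′ →ₖ* u″ ⇉ₘ v″ with v →*ₘ₋₁ v″. By the diamond property of ⇉ₖ, the term u″ reduces in ℓ parallel steps to a →ₖ-reduct of u₁. Apply the induction hypothesis to this reduction and to u″ ⇉ₘ v″. Q.e.d. (Claim 2)

Take k = m−1 and an irreducible u₁ in Claim 2. This shows that u →*ₘ₋₁ N and u ⇉ₘ v imply v →*ₘ₋₁ N for every irreducible N. Hence an instance of depth at most m keeps this bound when its substitution is reduced by ⇉ₘ.

The diamond property of ⇉ₘ follows by induction on the structure of the peak term. If neither step is a root step, pass to the arguments. Two root steps close by assumption. A root step lσ →ₘ rσ and an inner step lσ ⇉ₘ lσ′ close at rσ′. Thus →ₘ is confluent. **Q.e.d. (Theorem 8.2)**
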